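\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\lev}{{\rm lev}}

\title{A Short Convergence Proof of Incremental Subgradient Methods for Sums of Quasi-convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}\quad
Hu, Yu and Yang proved that an incremental subgradient method minimizes a sum of H\"older continuous quasi-convex functions that share a minimizer. In this paper, we give a short and self-contained proof of their theorems for the constant, diminishing and dynamic stepsize rules, with the same hypotheses and constants. For diminishing stepsizes, the proof reduces to an alternative: every late cycle either moves closer to the solution set or ends at an almost optimal point. For dynamic stepsizes, it reduces to showing that the stepsizes are square summable. The latter reduction also applies to the randomized method, whose almost sure convergence then needs no martingale convergence theorem. As by-products, we enlarge by a factor of $m$, the number of components, the range of constant stepsizes that give finite convergence, and we solve quasi-convex feasibility problems without a H\"older condition.

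\section{Introduction}
Many models in distributed computation, learning and fractional programming take the form
\begin{equation}\label{eq-SP}
\begin{array}{ll}
\min & f(x):=\sum_{i=1}^m f_i(x)\\
{\rm s.t.} & x\in X.
\end{array}
\end{equation}
An incremental subgradient method treats such a problem in cycles, each consisting of one projected step for every component $f_i$. For convex components, its convergence theory was developed by Nedi\'c and Bertsekas \cite{NB}, and Shi et al.\ \cite{Shi} considered normalized steps when the components share a minimizer. For a single quasi-convex function, normalized steps were analyzed by Kiwiel \cite{Kiwiel}, Konnov \cite{Konnov} and Nesterov \cite{Nesterov}, among others.

Hu, Yu and Yang \cite{HYY} joined these two lines of research. Their setting, which we keep throughout, is the following:
\begin{itemize}
\item the set $X\subseteq\R^n$ is nonempty, closed and convex, and $f_1,\dots,f_m:\R^n\to\R$ are continuous quasi-convex functions.
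\end{itemize}
Assuming a common minimizer and a H\"older condition of order $p$, they proved convergence under three stepsize rules \cite[Theorems 3.1--3.3]{HYY}. (We use the numbering of the arXiv version.) Their proof passes through a basic inequality, that is, a recursion for the squared distance to a solution that contains the term $(f(x_k)-f^*)^{1/p}$. To obtain it, each step is converted into a $1/p$-th power of a function gap, each power is transported to the start of the cycle, and the powers are recombined. The diminishing rule then requires a lemma on weighted averages and an estimate of how far an iterate can overshoot a sublevel set. The later frameworks \cite{YHYC,HLY} take a basic inequality as their hypothesis, and so they do not shorten its derivation. We know of no proof simpler than the original one.

The purpose of this paper is to provide such a proof. We keep function values out of the recursion, and work with the $m$ distances from a solution to the cutting hyperplanes of a cycle. If one of these distances is large, that step alone pays for the whole cycle. If all of them are small, the cycle \emph{ends} at an almost optimal point, so that there is no overshoot to estimate. This settles the diminishing rule without the basic inequality, inequalities between power sums, or weighted averages. The constants for the other two rules come from a single use of concavity.

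We also reprove the remaining convergence theorems of \cite{HYY}, on finite convergence and on a randomized method. The original treatment of the randomized method uses the supermartingale convergence theorem, an auxiliary process and a countable dense set of solutions. Ours only sums expectations, and then argues along each sample path.

The ingredients that we retain are classical. Estimating distances to hyperplanes first and function values afterwards is a known device when $m=1$; see \cite{Shor,Kiwiel,Nesterov}. So is trapping the iterates near a bounded solution set \cite{Shor}. The bound on the displacement within a cycle is used in \cite{NB,HYY}. Our contribution is the shorter route from these ingredients to the theorems, and no result of the cited works is used without proof.

Section 2 contains the notations and two elementary lemmas. Section 3 proves the convergence theorems, first for the deterministic method and then for the randomized one. Section 4 applies the argument to feasibility problems.

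\section{Notations and preliminary results}
We write $B(x,\sigma)$ for the closed Euclidean ball, $\dist(x,Z)$ for the distance from $x$ to a set $Z$, and $P_Z$ for the projection onto a closed convex set $Z$, which is nonexpansive. We put $\lev_{\le\alpha}h:=\{x\in\R^n:h(x)\le\alpha\}$, and call $h$ coercive if all these sets are bounded. The optimal value and the solution set of \eqref{eq-SP} are denoted by $f^*$ and $X^*$.

\begin{definition}
A vector $g$ is a quasi-subgradient of $h:\R^n\to\R$ at $z$, written $g\in\partial h(z)$, if $\langle g,w-z\rangle\le0$ whenever $h(w)<h(z)$.
\end{definition}

When $h$ is continuous and quasi-convex, the set $\{w:h(w)<h(z)\}$ is open and convex, and so $\partial h(z)$ contains a unit vector by separation. The first lemma describes one step along such a vector. Its bound on $h(z)$ underlies \cite[Proposition 2.1]{Konnov}, and we prove it as in \cite[Lemma 1]{Nesterov}.

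\begin{lemma}\label{lem-step}
Let $h:\R^n\to\R$ be continuous, let $y,z\in X$ satisfy $h(y)\le h(z)$, and let $v\ge0$. Let $g:=0$ if $h(y)=h(z)$, and let $g$ be a unit vector in $\partial h(z)$ otherwise. Put $a:=\langle g,z-y\rangle$ and $z^+:=P_X(z-vg)$. Then
\begin{gather}
a\ge0,\qquad h(z)\le h(y+ag),\label{eq-cut}\\
\|z^+-z\|\le v,\qquad \|z^+-y\|^2\le\|z-y\|^2-2va+v^2.\label{eq-step}
\end{gather}
\end{lemma}
\begin{proof}
The case $g=0$ is trivial. Otherwise $h(y)<h(z)$, which gives $a\ge0$. For $t>a$ we have $\langle g,y+tg-z\rangle=t-a>0$, and so $h(y+tg)\ge h(z)$; now let $t\downarrow a$. Finally, \eqref{eq-step} holds because $P_X$ is nonexpansive and fixes $z$ and $y$.
\end{proof}

The second lemma is the usual quasi-Fej\'er argument; see, e.g., \cite{Combettes}.

\begin{lemma}\label{lem-Fejer}
Let $X^*\ne\emptyset$, and let $\{x_k\}\subseteq X$ satisfy $\liminf_{k\to\infty}f(x_k)=f^*$ and
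\[
\|x_{k+1}-y\|^2\le\|x_k-y\|^2+e_k\quad\mbox{for all }y\in X^*\mbox{ and }k\in\IN,
\]
where $e_k\ge0$ and $\sum_k e_k<\infty$. Then $\{x_k\}$ converges to a point of $X^*$.
\end{lemma}
\begin{proof}
The sequence is bounded, so by the continuity of $f$ some subsequence converges to a point $\bar x\in X^*$. Let $j\to\infty$ along this subsequence in
$\limsup_{k\to\infty}\|x_k-\bar x\|^2\le\|x_j-\bar x\|^2+\sum_{k\ge j}e_k$.
\end{proof}

To recover the constants of \cite{HYY}, we also note that, for $p>0$ and $t_1,\dots,t_N\ge0$,
\begin{equation}\label{eq-power}
\min\left\{1,N^{1-\frac1p}\right\}\Big(\sum_{j=1}^N t_j^p\Big)^{\frac1p}\le\sum_{j=1}^N t_j.
\end{equation}
For $p\le1$ this is the concavity of $t\mapsto t^p$. For $p>1$ it follows by summing $t_j^p\le t_j(t_1+\dots+t_N)^{p-1}$.

\section{Incremental subgradient methods and convergence analysis}
Let $f_i^*$ be the minimum of $f_i$ over $X$. The two assumptions of \cite{HYY} read as follows, where $L$ stands for the largest of the moduli used there.

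\begin{assumption}\label{asp-1}
Some point of $X$ minimizes every $f_i$ over $X$.
\end{assumption}

\begin{assumption}\label{asp-2}
There are $p>0$ and $L>0$ such that $|f_i(w)-f_i(x)|\le L\|w-x\|^p$ for all $x\in X$, $w\in\R^n$ and $i=1,\dots,m$.
\end{assumption}

Under Assumption \ref{asp-1}, we have $f^*=\sum_i f_i^*$, and $X^*=\{x\in X:f_i(x)=f_i^*\mbox{ for all }i\}$ is nonempty, closed and convex. Define
\[
C_{p,m}:=L^{-\frac1p}\min\left\{1,(2m)^{1-\frac1p}\right\}\quad\mbox{and}\quad
R_{p,m}:=L^{-\frac1p}\min\left\{1,m^{1-\frac1p}\right\},
\]
and let $0<\underline\gamma\le\gamma_k\le\overline\gamma<2$. The stepsize rules are those of \cite{HYY}.
\begin{enumerate}
\item[(S1)] \emph{Constant}: $v_k=v>0$.
\item[(S2)] \emph{Diminishing}: $v_k>0$, $v_k\to0$ and $\sum_k v_k=\infty$.
\item[(S3)] \emph{Dynamic, deterministic method}: $v_k=\gamma_k m^{-2}C_{p,m}(f(x_k)-f^*)^{1/p}$.
\item[(S4)] \emph{Dynamic, randomized method}: $v_k=\gamma_k m^{-1}R_{p,m}(f(x_k)-f^*)^{1/p}$.
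\end{enumerate}

We make two harmless conventions. First, a run that reaches $X^*$ is continued as a constant sequence. Second, we take $x_0\in X$. If a run starts outside $X$, as \cite{HYY} permits, then its first iteration performs a projection, so $x_1\in X$ and the proofs apply from $k=1$ on.

\subsection{Incremental subgradient method}
The method of \cite{HYY} visits the components in turn, and skips those that are already minimal.

\begin{algo}\label{alg-1}
Given $x_k$, put $z_{k,0}:=x_k$ and compute
\[
z_{k,i}:=P_X(z_{k,i-1}-v_kg_{k,i}),\quad i=1,\dots,m,
\]
where $g_{k,i}:=0$ if $f_i(z_{k,i-1})=f_i^*$, and $g_{k,i}$ is a unit vector in $\partial f_i(z_{k,i-1})$ otherwise. Then put $x_{k+1}:=z_{k,m}$.
\end{algo}

For a solution $y\in X^*$, which will be clear from the context, we write
\[
a_{k,i}:=\langle g_{k,i},z_{k,i-1}-y\rangle\quad\mbox{and}\quad s_k:=\sum_{i=1}^m a_{k,i}.
\]
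Large values of these numbers force progress, and small values certify near optimality.

\begin{lemma}\label{lem-cycle}
Under Assumption \ref{asp-1}, for all $y\in X^*$ and $k\in\IN$, the numbers $a_{k,i}$ are nonnegative and
\begin{equation}\label{eq-dist}
\|x_{k+1}-y\|^2\le\|x_k-y\|^2-v_k(2s_k-mv_k).
\end{equation}
If Assumption \ref{asp-2} also holds, then
\begin{equation}\label{eq-value}
f(x)-f^*\le L\sum_{i=1}^m\left(a_{k,i}^p+\|x-z_{k,i-1}\|^p\right)\quad\mbox{for all }x\in X,
\end{equation}
and in particular
\begin{equation}\label{eq-const}
2C_{p,m}(f(x_k)-f^*)^{\frac1p}\le(2s_k-mv_k)+m^2v_k.
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem-step} with $h=f_i$ and $z=z_{k,i-1}$. It gives $a_{k,i}\ge0$, and summing \eqref{eq-step} over $i$ gives \eqref{eq-dist}. By \eqref{eq-cut} and Assumption \ref{asp-2},
\[
f_i(x)-L\|x-z_{k,i-1}\|^p\le f_i(z_{k,i-1})\le f_i(y+a_{k,i}g_{k,i})\le f_i^*+La_{k,i}^p,
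\]
which sums to \eqref{eq-value}. For $x=x_k$, the $2m$ numbers $a_{k,i}$ and $\|x_k-z_{k,i-1}\|\le(i-1)v_k$ add up to at most $s_k+\frac12m(m-1)v_k$. Hence \eqref{eq-power} with $N=2m$ gives \eqref{eq-const}.
\end{proof}

Theorems \ref{thm-const}--\ref{thm-dyn} below are the main results \cite[Theorems 3.1--3.3]{HYY}.

\begin{theorem}\label{thm-const}
Under Assumptions \ref{asp-1} and \ref{asp-2}, the iterates of Algorithm \ref{alg-1} with rule {\rm(S1)} satisfy
\[
\liminf_{k\to\infty}f(x_k)\le f^*+\left(\frac{m^2v}{2C_{p,m}}\right)^p.
\]
\end{theorem}
\begin{proof}
Fix $y\in X^*$. A nonnegative sequence cannot keep decreasing by a fixed amount, so \eqref{eq-dist} forces $\liminf_{k\to\infty}(2s_k-mv)\le0$. Insert this in \eqref{eq-const}.
\end{proof}

The next example, which is not needed later, shows that the term $m^2v_k$ in \eqref{eq-const}, caused by the displacement within a cycle, has the right order.

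\begin{example}
Let $X=\R^2$ and let $m$ be even. Put $w_i:=(\cos\frac{2\pi i}m,\sin\frac{2\pi i}m)$, $v:=2\sin\frac\pi m$ and $f_i(x):=\max\{\langle w_{i-1}-w_i,x\rangle/v,0\}$. Both assumptions hold, with $p=L=1$ and $f^*=0$. Since $f_i(w_{i-1})=v/2>0$, the method started at $w_0$ runs around the polygon forever: $z_{k,i}=w_i$. Thus $f(x_k)=f(w_0)=2/v\ge m^2v/(2\pi^2)$, which is within a factor $\pi^2$ of the bound in Theorem \ref{thm-const}.
\end{example}

\begin{theorem}\label{thm-dim}
Under Assumptions \ref{asp-1} and \ref{asp-2}, the iterates of Algorithm \ref{alg-1} with rule {\rm(S2)} have the following properties.
\begin{enumerate}[{\rm(i)}]
\item $\liminf_{k\to\infty}f(x_k)=f^*$.
\item When $f$ is coercive, $\dist(x_k,X^*)\to0$ and $f(x_k)\to f^*$.
\item When $\sum_k v_k^2<\infty$, the sequence $\{x_k\}$ converges to a point of $X^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
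Write $d_k:=\dist(x_k,X^*)$ and, for $\epsilon>0$, put $X_\epsilon:=X\cap\lev_{\le f^*+2mL\epsilon^p}f$. Let $k$ be so large that $mv_k\le\epsilon$, and take $y:=P_{X^*}(x_k)$. There are two cases.
\begin{enumerate}[(a)]
\item Some $a_{k,i}$ exceeds $\epsilon$. Then $s_k>\epsilon$, and \eqref{eq-dist} gives $d_{k+1}^2\le d_k^2-\epsilon v_k$.
\item No $a_{k,i}$ exceeds $\epsilon$. Since also $\|x_{k+1}-z_{k,i-1}\|\le mv_k\le\epsilon$, \eqref{eq-value} gives $x_{k+1}\in X_\epsilon$.
\end{enumerate}
As $\sum_k v_k=\infty$, case (b) occurs infinitely often. This proves (i), because $\epsilon$ is arbitrary. Assertion (iii) follows from (i), \eqref{eq-dist} and Lemma \ref{lem-Fejer} with $e_k=mv_k^2$.

For (ii), let $\eta>0$ and $U:=\{x:\dist(x,X^*)<\eta\}$. The sets $X_\epsilon$ are compact and decrease to $X^*$ as $\epsilon\downarrow0$, so we can choose $\epsilon$ with $X_\epsilon\subseteq U$. Then a cycle of type (b) ends in $U$, and a cycle of type (a) that starts in $U$ ends in $U$. Hence $x_k\in U$ for all large $k$. Thus $d_k\to0$, and $0\le f(x_k)-f^*\le mLd_k^p\to0$.
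\end{proof}

\begin{theorem}\label{thm-dyn}
Under Assumptions \ref{asp-1} and \ref{asp-2}, the iterates of Algorithm \ref{alg-1} with rule {\rm(S3)} converge to a point of $X^*$.
\end{theorem}
\begin{proof}
By (S3), the left side of \eqref{eq-const} equals $2m^2v_k/\gamma_k$. With $c:=2/\overline\gamma-1>0$, we therefore have $2s_k-mv_k\ge cm^2v_k$, and \eqref{eq-dist} yields
\[
\|x_{k+1}-y\|^2\le\|x_k-y\|^2-cm^2v_k^2\quad\mbox{for all }y\in X^*.
\]
Hence $\sum_k v_k^2<\infty$. Then $f(x_k)\to f^*$ by (S3) and $\gamma_k\ge\underline\gamma$, and Lemma \ref{lem-Fejer} applies.
\end{proof}

\begin{remark}
Eliminating $s_k$ between \eqref{eq-dist} and \eqref{eq-const} gives back the basic inequality \cite[Lemma 3.1]{HYY}. For rules (S1) and (S3), the saving thus lies in the derivation: the function gaps are added first, and a root is taken only once. The proof for rule (S2) uses neither \eqref{eq-const} nor \eqref{eq-power}.
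\end{remark}

We close this subsection with finite convergence. The result \cite[Theorem 3.4]{HYY} is stated under both assumptions and for $v<2\sigma/m$. Counting only the steps that move, as in the perceptron argument \cite{Novikoff}, gives more.

\begin{theorem}\label{thm-finite}
Let Assumption \ref{asp-1} hold, and let $B(y,\sigma)\subseteq X^*$ with $\sigma>0$. If Algorithm \ref{alg-1} uses rule {\rm(S1)} with $v<2\sigma$, or rule {\rm(S2)}, then $x_k\in X^*$ for some $k$.
\end{theorem}
\begin{proof}
If $g_{k,i}\ne0$, then $f_i(y+a_{k,i}g_{k,i})>f_i^*$ by \eqref{eq-cut}, and so $a_{k,i}>\sigma$. By \eqref{eq-step}, this step lowers the squared distance to $y$ by at least $v_k(2\sigma-v_k)$, which is positive for large $k$. The other steps do not move. Every cycle with $x_k\notin X^*$ has some $g_{k,i}\ne0$, and $\sum_k v_k(2\sigma-v_k)=\infty$. Hence $x_k\notin X^*$ cannot hold for all $k$.
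\end{proof}

\subsection{Randomized incremental subgradient method}
The second method of \cite{HYY} takes a single step per iteration.

\begin{algo}\label{alg-2}
Given $x_k\notin X^*$, draw $\omega_k$ uniformly from $I_k:=\{i:f_i(x_k)>f_i^*\}$, choose a unit vector $g_k\in\partial f_{\omega_k}(x_k)$, and put $x_{k+1}:=P_X(x_k-v_kg_k)$.
\end{algo}

Let $\mathcal F_k$ denote the history before $\omega_k$ is drawn, and put $\varphi_k:=m^{-1}R_{p,m}(f(x_k)-f^*)^{1/p}$. The second inequality below is \cite[Lemma 3.2]{HYY}. The simplification comes from also keeping the first one, which holds on every sample path and for all solutions at once.

\begin{lemma}\label{lem-rand}
Under Assumptions \ref{asp-1} and \ref{asp-2}, for all $y\in X^*$ and $k\in\IN$,
\begin{align}
\|x_{k+1}-y\|^2&\le\|x_k-y\|^2+v_k^2,\label{eq-path}\\
\E\left\{\|x_{k+1}-y\|^2\mid\mathcal F_k\right\}&\le\|x_k-y\|^2-v_k(2\varphi_k-v_k).\label{eq-mean}
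\end{align}
\end{lemma}
\begin{proof}
We may assume that $x_k\notin X^*$. Put $r_i:=((f_i(x_k)-f_i^*)/L)^{1/p}$. By \eqref{eq-cut} and Assumption \ref{asp-2}, $\langle g_k,x_k-y\rangle\ge r_{\omega_k}\ge0$. Since $r_i=0$ for $i\notin I_k$, \eqref{eq-power} gives $\E\{r_{\omega_k}\mid\mathcal F_k\}\ge\frac1m\sum_{i=1}^m r_i\ge\varphi_k$. Both claims now follow from \eqref{eq-step}.
\end{proof}

The next two theorems are \cite[Theorems 3.6--3.8]{HYY}.

\begin{theorem}\label{thm-rand}
Under Assumptions \ref{asp-1} and \ref{asp-2}, the iterates of Algorithm \ref{alg-2} satisfy, with probability $1$,
\[
\liminf_{k\to\infty}f(x_k)\le f^*+\left(\frac{mv}{2R_{p,m}}\right)^p\ \mbox{ for rule {\rm(S1)}},\qquad
\liminf_{k\to\infty}f(x_k)=f^*\ \mbox{ for rule {\rm(S2)}}.
\]
\end{theorem}
\begin{proof}
Fix $y\in X^*$. Each $D_k:=\|x_k-y\|^2$ is integrable by \eqref{eq-path}. Fix $N\in\IN$ and a rational $\delta>0$. For $k\ge N$, let $A_k\in\mathcal F_k$ be the event that $2\varphi_j-v_j\ge\delta$ for $j=N,\dots,k$. Since $A_{k+1}\subseteq A_k$, \eqref{eq-mean} gives
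\[
\E\{D_{k+1}\mathbf 1_{A_{k+1}}\}\le\E\{D_k\mathbf 1_{A_k}\}-\delta v_kP(A_k).
\]
As $\sum_k v_k=\infty$, this forces $P(\bigcap_{k\ge N}A_k)=0$. There are only countably many pairs $(N,\delta)$, so $\liminf_{k\to\infty}(2\varphi_k-v_k)\le0$ with probability $1$. This is the assertion for both rules.
\end{proof}

\begin{theorem}\label{thm-rand-dyn}
Under Assumptions \ref{asp-1} and \ref{asp-2}, the iterates of Algorithm \ref{alg-2} with rule {\rm(S4)} converge to a point of $X^*$ with probability $1$.
\end{theorem}
\begin{proof}
Here $v_k=\gamma_k\varphi_k$, so $v_k(2\varphi_k-v_k)\ge(2/\overline\gamma-1)v_k^2$. Taking expectations in \eqref{eq-mean} for one fixed $y$ and summing, we get $\E\{\sum_k v_k^2\}<\infty$. Thus $\sum_k v_k^2<\infty$ on almost every sample path. On such a path $f(x_k)\to f^*$ by (S4), and Lemma \ref{lem-Fejer} applies by \eqref{eq-path}.
\end{proof}

\section{Application to quasi-convex feasibility problems}
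Let $h_1,\dots,h_m:\R^n\to\R$ be continuous and quasi-convex, and suppose that the system
\begin{equation}\label{eq-FP}
x\in X,\qquad h_i(x)\le0,\quad i=1,\dots,m,
\end{equation}
has a solution. With $f_i:=\max\{h_i,0\}$, Assumption \ref{asp-1} holds, $f^*=0$, and $X^*$ is the solution set of \eqref{eq-FP}. The convergence results for this problem in \cite{CS,HYY,NP} assume a H\"older condition. Without one, the basic inequality is not available, but the alternative in the proof of Theorem \ref{thm-dim} survives.

\begin{theorem}
Apply Algorithm \ref{alg-1} with rule {\rm(S2)} to these functions $f_i$.
\begin{enumerate}[{\rm(i)}]
\item When $X^*$ is bounded, $\dist(x_k,X^*)\to0$.
\item When $\sum_k v_k^2<\infty$, the sequence $\{x_k\}$ converges to a solution of \eqref{eq-FP}.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By compactness, $\delta(\epsilon):=\max\{f(w):\dist(w,X^*)\le\epsilon\}$ decreases to $0$ as $\epsilon\downarrow0$. Redefine
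\[
X_\epsilon:=\{x\in X:\dist(x,\lev_{\le\delta(\epsilon)}f_i)\le\epsilon\mbox{ for all }i\}.
\]
Case (a) in the proof of Theorem \ref{thm-dim} is unchanged. In case (b), \eqref{eq-cut} gives $f_i(z_{k,i-1})\le\delta(\epsilon)$ for all $i$, and so again $x_{k+1}\in X_\epsilon$. The sets $X_\epsilon$ are closed and convex, and they decrease to $X^*$ by continuity. Given $\eta>0$, one of them therefore misses the compact set $\{x:\dist(x,X^*)=\eta\}$. Being convex and containing $X^*$, it lies in $U=\{x:\dist(x,X^*)<\eta\}$. As before, $x_k\in U$ for all large $k$.

(ii) By \eqref{eq-step}, all the points $z_{k,i}$ lie in a closed ball $B$ centered at a solution. Replacing $X$ by $X\cap B$ changes none of the computed projections, so (i) gives $\dist(x_k,X^*\cap B)\to0$. Hence $f(x_k)\to0$, and Lemma \ref{lem-Fejer} applies by \eqref{eq-dist}.
\end{proof}

\end{document}
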